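\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}

\newcommand{\R}{{\mathds R}}
\newcommand{\Z}{{\mathds Z}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\corr}{Corr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Optimal Rates and Bootstrap for Nonregular Quantiles]{Optimal Rates and a Consistent Bootstrap for Nonregular Quantiles of Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If a distribution function behaves like a power $\rho\neq1$ at a quantile, the empirical quantile has a nonnormal limit at the rate $n^{-1/(2\rho)}$ and the bootstrap fails. We show that this rate is never optimal. The minimax rate is its square $n^{-1/\rho}$ for independent data, and it is $(k_n/n)^{1/\rho}$ under strong mixing, where $k_n=\min\{k:\alpha(k)\leq k/n\}$. A single estimator attains it without knowledge of $\rho$ or of the mixing coefficients. The same construction gives one block bootstrap that is consistent for all $\rho$, and it extends to regression quantiles and other convex $M$-estimators. We also prove that no method estimates the law of the empirical quantile consistently in all of Smirnov's domains of attraction.
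\end{abstract}

\maketitle

\section{Optimal Estimation of Nonregular Quantiles}

Consider observations $X_1,\ldots,X_n$ from a real-valued stationary process $(X_i)_{i\in\Z}$ with marginal distribution function $F$. Fix $p\in(0,1)$ and put $t_p=F^{-1}(p)=\inf\{t:F(t)\geq p\}$. We write $F_n$ for the empirical distribution function and $X_{(1)}\leq\ldots\leq X_{(n)}$ for the order statistics. Sharipov and Wendler (2013) studied the empirical quantile $F_n^{-1}(p)=X_{(\lceil np\rceil)}$ under the condition
\begin{equation}\label{power}
F(t_p+h)-F(t_p)=M|h|^\rho\sgn(h)+o(|h|^\rho)\qquad(h\rightarrow0)
\end{equation}
with $M,\rho>0$. For summable strong mixing coefficients, they proved that its error is of order $n^{-1/(2\rho)}$. They also proved that for $\rho\neq1$ the limit is nonnormal and the block bootstrap is inconsistent. For independent data, the limit theory goes back to Smirnov (1952), see also Ghosh and Sukhatme (1981). The order $n^{-1/(2\rho)}$ is also that of recent confidence sets which adapt to an unknown $\rho$, see Paul and Kuchibhotla (2024) and Takatsu and Kuchibhotla (2025).

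This leaves two questions. How accurately can $t_p$ be estimated when $\rho\neq1$? Can the bootstrap be repaired without knowing $\rho$? Our answer to both starts from the reason that Sharipov and Wendler give for the failure of the bootstrap: $F$ looks different near $F_n^{-1}(p)$ than near $t_p$. This difference can be seen in the sample, and it reveals the error of the empirical quantile. We need two definitions.

\begin{defi}
The strong mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_i,i\leq0)$ and $B\in\sigma(X_i,i\geq k)$. We set
\begin{equation*}
k_n:=\min\left\{k\geq1:\ \alpha(k)\leq k/n\right\}.
\end{equation*}
\end{defi}

\begin{defi}
Let $g(u)=c_+u_+^{1/\rho}-c_-u_-^{1/\rho}$, where $u_\pm=\max(\pm u,0)$, $\rho>0$, $c_\pm\geq0$ and $c_++c_->0$. We say that $F$ has shape $g$ at $t_p$ if $F$ is continuous at $t_p$ and, for some positive function $a$,
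\begin{equation}\label{shape}
\lim_{h\downarrow0}\frac{F^{-1}(p+hu)-t_p}{a(h)}=g(u)\qquad\text{for all }u\in\R.
\end{equation}
The shape is linear if $\rho=1$ and $c_+=c_-$. Otherwise it is singular.
\end{defi}

By monotonicity, the convergence in \eqref{shape} is locally uniform, and $a$ can be taken regularly varying at $0$ with index $1/\rho$. Condition \eqref{power} is the case $a(h)=h^{1/\rho}$, $c_\pm=M^{-1/\rho}$. A jump of the density corresponds to $\rho=1$, $c_+\neq c_-$. Smirnov (1952) showed that the nondegenerate limit laws of $F_n^{-1}(p)$ for independent data are, up to location and scale, one two-point law and the laws of $g(W)$ with $W$ centered normal. Apart from that two-point law, the singular shapes thus account for all nonnormal limit laws.

In the rest of this section we construct an estimator and show that its rate is optimal. Section 2 deals with the bootstrap and Section 3 with general convex losses. All proofs are in Section 4.

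A singular $g$ is self-similar around $0$ and around no other point. We therefore look for the rank around which the ordered sample is most nearly self-similar. Let $\kappa_m(r)$ be the empirical correlation coefficient of the $2m+1$ pairs
\begin{equation*}
\left(X_{(r+j)},X_{(r+2j)}\right),\qquad j=-m,\ldots,m,
\end{equation*}
with $0/0:=0$. Let $m_0$ be the largest power of $2$ not exceeding $n/\log n$.
\begin{enumerate}
\item Start with $r=\lceil np\rceil$.
\item For $m=m_0,m_0/2,\ldots,2$ in turn, replace $r$ by the smallest maximizer of $\kappa_m$ on $\{r-m/2,\ldots,r+m/2\}$.
\item Call the final rank $\hat r_n$, and set $\hat t_n:=X_{(\hat r_n)}$.
\end{enumerate}
For large $n$, all indices used here lie between $1$ and $n$.

\begin{theo}\label{upper}
Assume that $F$ has a singular shape at $t_p$ and that $\alpha(k)=o((\log k)^{-2})$. Then
\begin{equation*}
\hat r_n-nF_n(t_p)=O_P(k_n)\qquad\text{and}\qquad\hat t_n-t_p=O_P\left(a(k_n/n)\right).
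\end{equation*}
\end{theo}

For independent data, the number of observations between $\hat t_n$ and $t_p$ is thus bounded in probability. For the empirical quantile this number is of order $\sqrt n$. Under \eqref{power} with $\rho\neq1$, the error of $\hat t_n$ is of order
\begin{equation*}
\begin{cases}
n^{-1/\rho}&\text{for independent or finitely dependent data},\\
(\log n/n)^{1/\rho}&\text{if $\alpha(k)$ decays geometrically},\\
n^{-\beta/((1+\beta)\rho)}&\text{if }\alpha(k)=O(k^{-\beta})\text{ for some }\beta>0.
\end{cases}
\end{equation*}
For example, take independent data with a density that vanishes like $|t-t_p|^{1/2}$. The empirical quantile has the rate $n^{-1/3}$, whereas $\hat t_n$ has the rate $n^{-2/3}$. There is a gain throughout the nonnormal case considered by Sharipov and Wendler (2013), and it carries over to intervals:

\begin{cor}\label{cor1}
Let the assumptions of Theorem \ref{upper} hold.
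\begin{enumerate}
\item If $\sum_k\alpha(k)<\infty$, then $\hat t_n-t_p=o_P(a(n^{-1/2}))$.
\item If $d_n$ are integers with $d_n/k_n\rightarrow\infty$ and $d_n/n\rightarrow0$, then $[X_{(\hat r_n-d_n)},X_{(\hat r_n+d_n)}]$ contains $t_p$ with probability tending to $1$ and has length $O_P(a(d_n/n))$.
\end{enumerate}
\end{cor}

The rate in Theorem \ref{upper} is optimal for every mixing rate that the theorem covers. Fix a singular $g$ with $c_\pm>0$, a number $0<u_0<\min(p,1-p)$, and a nonincreasing sequence $\bar\alpha(k)\geq0$ with $\bar\alpha(k)=o((\log k)^{-2})$. Put
\begin{equation*}
\bar k_n=\min\{k\geq1:\bar\alpha(k)\leq k/n\},\qquad\epsilon_n=(\bar k_n/n)^{1/\rho}.
\end{equation*}
Let $\mathcal P_\delta$ be the set of laws of stationary processes such that $\alpha(k)\leq\bar\alpha(k)$ for all $k\geq1$, $F$ has shape $g$ with $a(h)=h^{1/\rho}$, and
\begin{equation*}
\left|F^{-1}(p+u)-t_p-g(u)\right|\leq\delta|u|^{1/\rho}\qquad\text{for }|u|\leq u_0.
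\end{equation*}

\begin{theo}\label{minimax}
For all sufficiently small $\delta>0$,
\begin{equation*}
\lim_{x\rightarrow\infty}\limsup_{n\rightarrow\infty}\sup_{P\in\mathcal P_\delta}P\left(|\hat t_n-t_p|>x\epsilon_n\right)=0.
\end{equation*}
For every $\delta>0$ there is a $c>0$ such that
\begin{equation*}
\liminf_{n\rightarrow\infty}\inf_{T_n}\sup_{P\in\mathcal P_\delta}P\left(|T_n-t_p|\geq c\epsilon_n\right)\geq\frac14,
\end{equation*}
where the infimum is over all estimators $T_n=T_n(X_1,\ldots,X_n)$.
\end{theo}

So not knowing the shape and the dependence costs nothing in the rate, not even a logarithm. For a positive derivative, the classical rate $n^{-1/2}$ cannot be improved. With independent data, the optimal exponent is therefore discontinuous at $\rho=1$.

The gain uses the fact that \eqref{power} and \eqref{shape} place the singularity exactly at the level $p$. We claim nothing for the larger models in which only a lower bound on the growth of $F$ is known, or in which the singularity may lie at an unknown level close to $p$. The constants in our results depend on $g$.

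Fast rates for the location of a singularity are classical in parametric families, see Chernoff and Rubin (1956) for jumps and Chapters V and VI of Ibragimov and Has'minskii (1981). Here $F$ need not have a density, the singularity may be a pole, a zero or a jump, and its order and the slowly varying part of $a$ are unknown. Searching in shrinking windows is an idea from mode estimation, see Robertson and Cryer (1974). Arias-Castro, Qiao and Zheng (2022) proved adaptivity of such a search for independent data by summing error probabilities over the scales, as we will do. Wang and Gao (2026) use quantiles at many scales for adaptive estimation of a center of symmetry. To our knowledge, the self-similarity criterion and the rates in Theorem \ref{minimax} are new.

\section{Block Bootstrap for Nonregular Quantiles}

For independent data, the failure of the bootstrap for singular shapes was analyzed by Huang, Sen and Shao (1996) and Knight (1998a). The usual remedy is to draw smaller samples, which requires the rate of convergence. If this rate is a power of $n$, its exponent can be estimated, see Bertail, Politis and Romano (1999). Extrapolating the scale from smaller samples does, however, need a restriction on the slowly varying part of $a$. We keep the full sample size and change the level of the quantile instead.

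We use the circular block bootstrap of Politis and Romano (1992). The observations are placed on a circle, $b=\lfloor n/l\rfloor$ arcs of $l=l_n$ consecutive observations are drawn independently and uniformly, and these are joined to $X_1^\star,\ldots,X_{bl}^\star$. Let $F_n^\star$ be the empirical distribution function of this sample and $P^\star$ the probability given the data. Define
\begin{equation*}
J_n(t)=P\left(F_n^{-1}(p)-t_p\leq t\right),\qquad J^\star_{n,q}(t)=P^\star\left(F_n^{\star-1}(q)-F_n^{-1}(q)\leq t\right).
\end{equation*}
The ordinary bootstrap estimates $J_n$ by $J^\star_{n,p}$. We replace $p$ by $\hat p_n:=\hat r_n/n$.

For a linear shape, $\hat r_n$ has no singularity to find, so we add a rule to choose between the two levels. Consider the four difference quotients
\begin{equation*}
D_n(s)=\frac{F_n^{-1}(p+s)-F_n^{-1}(p)}{s},\qquad s\in\{\pm n^{-1/4},\pm n^{-1/3}\}.
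\end{equation*}
Let $\Lambda_n=\log(\max_sD_n(s)/\min_sD_n(s))$, with $\Lambda_n=\infty$ if the minimum is $0$, and put
\begin{equation*}
\hat J_n:=\begin{cases}J^\star_{n,\hat p_n}&\text{if }\|J^\star_{n,\hat p_n}-J^\star_{n,p}\|_\infty\leq\Lambda_n,\\ J^\star_{n,p}&\text{otherwise.}\end{cases}
\end{equation*}

Write $a_n=a(n^{-1/2})$. Under the assumptions of the next theorem, $J_n(a_n\,\cdot)$ converges weakly to the law of $g(W)$ with $W\sim N(0,\sigma^2)$. We call an estimator $\tilde J_n$ consistent if $\tilde J_n(a_n\,\cdot)$ converges weakly to the same law in probability. If $c_+$ and $c_-$ are positive, the limit is continuous, and consistency means that $\|\tilde J_n-J_n\|_\infty\rightarrow0$ in probability.

\begin{theo}\label{boot}
Assume that $\sum_k\alpha(k)<\infty$, that $\sigma^2:=\lim_nn\var F_n(t_p)>0$, and that $l\rightarrow\infty$ and $l/n\rightarrow0$.
\begin{enumerate}
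\item If $F$ has a singular shape at $t_p$, then $J^\star_{n,\hat p_n}$ is consistent.
\item If $F$ has a singular shape or a positive derivative at $t_p$, then $\hat J_n$ is consistent.
\end{enumerate}
\end{theo}

The conditions on the dependence and on the block length are those that Sharipov and Wendler (2013) use for $\rho=1$. In their model, one bootstrap and one estimator now serve for all $\rho$:

\begin{cor}\label{cor2}
Let the assumptions of Theorem \ref{boot} and \eqref{power} hold, with any $\rho>0$. Then $\|\hat J_n-J_n\|_\infty\rightarrow0$ in probability. Let $\tilde t_n=\hat t_n$ if $\Lambda_n>1$ and $\tilde t_n=F_n^{-1}(p)$ otherwise. Then $P(\tilde t_n=F_n^{-1}(p))\rightarrow1$ if $\rho=1$, and $\tilde t_n-t_p=O_P((k_n/n)^{1/\rho})$ if $\rho\neq1$.
\end{cor}

The only shapes missing from Theorem \ref{boot} are linear ones for which $a(h)/h$ has no finite positive limit. For these, the empirical quantile is asymptotically normal and the ordinary bootstrap is consistent, see \eqref{roots} below. One might hope that a better rule would cover them as well. This is impossible, even for independent data and even if one does not insist on resampling.

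\begin{theo}\label{imposs}
Let $\tilde J_n$ be any estimators, based on $X_1,\ldots,X_n$, such that $\|\tilde J_n-J_n\|_\infty\rightarrow0$ in probability for every i.i.d.\ sequence that satisfies \eqref{power} with some $\rho<1$. Then there is an i.i.d.\ sequence whose distribution function is continuous and has a linear shape at $t_p$, and for which
\begin{equation*}
\limsup_{n\rightarrow\infty}P\left(\|\tilde J_n-J_n\|_\infty>\frac14\right)\geq\frac12.
\end{equation*}
\end{theo}

\section{Regression Quantiles and Other Convex Losses}

The phenomenon is not confined to order statistics. Let the $X_i$ now take values in any measurable space. Let $L(x,\theta)$ be measurable in $x$, and convex and Lipschitz with constant $1$ in $\theta\in\R^d$. Suppose that for some $\theta_0$, the excess risk $\Gamma(y)=E[L(X_1,\theta_0+y)-L(X_1,\theta_0)]$ is nonnegative and
\begin{equation}\label{convex}
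\lim_{h\downarrow0}\frac{\Gamma(a(h)y)}{h\,a(h)}=H(y)\qquad\text{for all }y\in\R^d.
\end{equation}
Here $a$ is regularly varying at $0$ with index $1/\rho>0$, and $H$ is finite and strictly convex with $H(sy)=s^{1+\rho}H(y)$ for $s\geq0$. In this setting, $g(u)$ denotes the minimizer of $H-\langle u,\cdot\rangle$.

The main example is the regression model of Knight (1998b). Let $X_i=(Y_i,Z_i)$ with $Y_i=\langle Z_i,\theta_0\rangle+e_i$, $|Z_i|\leq1$ and $EZ_iZ_i^T$ invertible. Assume that, uniformly in $Z_i$,
\begin{equation*}
P(e_i\leq s\,|\,Z_i)=p+M(Z_i)|s|^\rho\sgn(s)+o(|s|^\rho)
\end{equation*}
with $M$ positive and bounded. The loss $(\langle Z_i,\theta\rangle-Y_i)_+-p\langle Z_i,\theta\rangle$ has the excess risk $\Gamma(y)=E\int_0^{\langle Z_1,y\rangle}(P(e_1\leq s|Z_1)-p)\,ds$. So \eqref{convex} holds with $a(h)=h^{1/\rho}$ and $H(y)=E[M(Z_1)|\langle Z_1,y\rangle|^{1+\rho}]/(1+\rho)$.

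The role of the order statistics is taken by the empirical $M$-quantiles of Koltchinskii (1997). For $v\in\R^d$, let $\theta_n(v)$ be the minimizer of smallest norm of
\begin{equation*}
\theta\mapsto\frac1n\sum_{i=1}^nL(X_i,\theta)-\langle v,\theta\rangle,
\end{equation*}
and $\theta_n(v)=0$ if there is no minimizer. The usual $M$-estimator is $\theta_n(0)$. Define $\theta_n^\star(v)$ in the same way from the bootstrap sample. For random vectors $A$ and $B$, let
\begin{equation*}
\corr(A,B)=\frac{E\langle A-EA,B-EB\rangle}{(E|A-EA|^2\,E|B-EB|^2)^{1/2}},\qquad0/0:=0.
\end{equation*}
Let $V_m$ be uniform on $\{j\in\Z^d:|j|\leq m\}$. With the data held fixed, put
\begin{equation*}
\kappa_m(r)=\corr\left(\theta_n\Big(\frac{r+V_m}n\Big),\theta_n\Big(\frac{r+2V_m}n\Big)\right),\qquad r\in\Z^d.
\end{equation*}
Start with $r=0$. For $m=m_0,m_0/2,\ldots,2$, replace $r$ by the lexicographically first maximizer of $\kappa_m$ among the lattice points within distance $m/2$ of $r$. Let $\hat v_n$ be the final value of $r/n$, and set $\hat\theta_n=\theta_n(\hat v_n)$.

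\begin{theo}\label{general}
Assume \eqref{convex} with $\rho\neq1$.
\begin{enumerate}
\item If $\alpha(k)=o((\log k)^{-2})$, then $\hat\theta_n-\theta_0=O_P(a(k_n/n))$.
\item If $\sum_k\alpha(k)<\infty$, then $(\theta_n(0)-\theta_0)/a_n$ converges in distribution to $g(W)$ for a centered normal vector $W$, whereas $(\hat\theta_n-\theta_0)/a_n\rightarrow0$ in probability. If also $l\rightarrow\infty$ and $l/n\rightarrow0$, then the bootstrap law of $(\theta_n^\star(\hat v_n)-\hat\theta_n)/a_n$ converges weakly in probability to the law of $g(W)$.
\end{enumerate}
\end{theo}

The limit of $\theta_n(0)$ is of the type found by Knight (1998b), and is stated for comparison. In the regression model with independent data, the rate is again improved from $n^{-1/(2\rho)}$ to $n^{-1/\rho}$.

\section{Proofs}

The letter $C$ stands for constants that do not depend on $n$, $m$ or $h$, and $\gamma=1/\rho$. For bootstrap quantities, $P$, $E$ and $o_P$ refer to the joint law of the data and the resampling. We treat the two settings together.

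In the \emph{convex case} we assume \eqref{convex}, and $\psi(x)$ is a measurable choice of a subgradient of $L(x,\cdot)$ at $\theta_0$. Since $\langle y,E\psi(X_1)\rangle\leq\Gamma(a(h)y)/a(h)\rightarrow0$ for all $y$, we have $E\psi(X_1)=0$.

In the \emph{quantile case} we assume that $F$ has shape $g$. We put $d=1$, $\theta_0=t_p$, $\theta_n(v)=F_n^{-1}(p+v)$, $\theta_n^\star(v)=F_n^{\star-1}(p+v)$ and $\psi(x)=\mathds1_{\{x\leq t_p\}}-p$. As $\theta_n(j/n)=X_{(\lceil np\rceil+j)}$, the algorithms of Sections 1 and 3 agree, with $\hat r_n=\lceil np\rceil+n\hat v_n$ and $\hat t_n=\hat\theta_n$.

In both cases $|\psi|\leq1$, and we set
\begin{equation*}
v_n=\frac1n\sum_{i=1}^n\psi(X_i),\qquad v_n^\star=\frac1{bl}\sum_{i=1}^{bl}\psi(X_i^\star).
\end{equation*}
The plan is to show that $\theta_n$ resembles $g$ around the random point $v_n$ at all small scales above $k_n/n$, and that the algorithm finds this point. The first lemma explains the number $k_n$.

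\begin{lem}\label{dev}
Let $Y_i$ be a fixed measurable function of $X_i$ with values in $[0,1]$ and mean $\mu$. Then for all $x>0$
\begin{equation*}
P\left(\Big|\frac1n\sum_{i=1}^nY_i-\mu\Big|>x\right)\leq\frac{k_n}n\left(\frac{8\mu}{x^2}+\frac4x\right).
\end{equation*}
\end{lem}

\begin{proof}
Let $k=k_n$, $B_i=E[Y_i\,|\,X_j,j\leq i-k]-\mu$ and $A_i=Y_i-\mu-B_i$. Writing $Y_i=\int_0^1\mathds1_{\{Y_i>s\}}ds$, we obtain
\begin{equation*}
E|B_i|=2\cov(\mathds1_{\{B_i>0\}},Y_i)\leq2\alpha(k)\leq2k/n.
\end{equation*}
Moreover $EA_i^2\leq EY_i^2\leq\mu$, and $EA_iA_j=0$ for $|i-j|\geq k$. Hence $E(n^{-1}\sum_iA_i)^2\leq2k\mu/n$. Apply Chebyshev's inequality to the mean of the $A_i$ and Markov's inequality to the mean of the $B_i$, both at the level $x/2$.
\end{proof}

Next comes a form of the standard convexity argument, see Hjort and Pollard (1993).

\begin{lem}\label{conv}
In the convex case, $g$ is continuous, $g(su)=s^\gamma g(u)$ for $s\geq0$, and $\langle u,g(u)\rangle>0$ for $u\neq0$. For all $K,\eta>0$ there are a finite set $T\subset\R^d\setminus\{0\}$ and a $\tau>0$ with the following property. If $f:\R^d\rightarrow\R$ is convex and $|f-H|\leq\tau$ on $T$, then for every $|u|\leq K$ the function $f-\langle u,\cdot\rangle$ has minimizers, and they all lie within distance $\eta$ of $g(u)$.
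\end{lem}

\begin{proof}
$H$ is nonnegative and strictly convex with $H(0)=0$. So it is positive elsewhere and grows faster than linearly, and $g$ is well defined. Its homogeneity follows from that of $H$. For $u\neq0$ and small $s>0$ we have $H(su)-s|u|^2<0$, which implies $\langle u,g(u)\rangle>H(g(u))\geq0$.

Suppose that convex functions $f_j$ converge to $H$ on a dense set, and that $u_j\rightarrow u$. Then $f_j\rightarrow H$ locally uniformly, by Theorem 10.8 of Rockafellar (1970). Take any sphere around $g(u)$. For large $j$, the function $f_j-\langle u_j,\cdot\rangle$ is larger on this sphere than at its center. By convexity it has minimizers, and they all lie inside the sphere. The choice $f_j=H$ shows that $g$ is continuous. If the last assertion were false, we could take counterexamples $(f_j,u_j)$ for $\tau=1/j$ and finite sets $T_j$ increasing to a dense set. A subsequence along which $u_j$ converges gives a contradiction.
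\end{proof}

\begin{lem}\label{local}
Consider either case, with any $\rho>0$ and any shape, and let $K,\eta>0$.
\begin{enumerate}
\item There are $C,h_0>0$ such that for all $n$ and all $0<h\leq h_0$, outside an event of probability at most $Ck_n/(nh)$,
\begin{equation}\label{approx}
\sup_{|u|\leq K}\left|\frac{\theta_n(v_n+hu)-\theta_0}{a(h)}-g(u)\right|\leq\eta.
\end{equation}
\item Let $\sum_k\alpha(k)<\infty$, $l/n\rightarrow0$ and $h=n^{-1/2}$. Then \eqref{approx} holds for $\theta_n^\star$ and $v_n^\star$ in place of $\theta_n$ and $v_n$, with probability tending to $1$.
\end{enumerate}
\end{lem}

\begin{proof}
We begin with the convex case. Let
\begin{equation*}
R(x,y)=L(x,\theta_0+y)-L(x,\theta_0)-\langle\psi(x),y\rangle.
\end{equation*}
Then $0\leq R(x,y)\leq2|y|$ and $ER(X_1,y)=\Gamma(y)$. The quotient in \eqref{approx} minimizes $H_{n,h}-\langle u,\cdot\rangle$ whenever this function has a minimizer, where $H_{n,h}$ is the convex function
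\begin{equation*}
H_{n,h}(y)=\frac1{nh\,a(h)}\sum_{i=1}^nR(X_i,a(h)y).
\end{equation*}
Take $T$ and $\tau$ from Lemma \ref{conv}. By \eqref{convex}, $|EH_{n,h}-H|\leq\tau/2$ on $T$ for small $h$. For $y\in T$, the variables $Y_i=R(X_i,a(h)y)/(2a(h)|y|)$ lie in $[0,1]$ and have a mean $\mu\leq Ch$. Lemma \ref{dev} with $x=\tau h/(4|y|)$ gives
\begin{equation*}
P\left(|H_{n,h}(y)-EH_{n,h}(y)|>\tau/2\right)\leq Ck_n/(nh).
\end{equation*}
Summing over $T$ proves the first part.

For the second part, it is enough to show that the bootstrap mean $\bar Y^\star$ of these variables satisfies $\bar Y^\star-\mu=o_P(n^{-1/2})$. We have $|\cov(Y_0,Y_k)|\leq\min(\mu,\alpha(k))$. So a sum of $j$ consecutive $Y_i$ has variance at most $js_n$, where
\begin{equation*}
s_n=\mu+2\sum_{k\geq1}\min(\mu,\alpha(k))\rightarrow0
\end{equation*}
by dominated convergence. An arc of length $l$ consists of at most two such stretches, so its sum has variance at most $2ls_n$. Given the data, the arcs are independent and $\bar Y^\star$ has mean $n^{-1}\sum_iY_i$. Therefore $E(\bar Y^\star-\mu)^2\leq2s_n/(bl)+s_n/n=o(1/n)$.

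Now consider the quantile case. Let $\zeta_i$ be i.i.d.\ uniform on $(0,1)$ and independent of the data, and put $U_i=F(X_i-)+\zeta_i(F(X_i)-F(X_i-))$. Then $U_i$ is uniform and $X_i=F^{-1}(U_i)$ almost surely, see R\"uschendorf (2009). In particular $U_i\leq p$ if and only if $X_i\leq t_p$. The mixing coefficients of $(U_i)$ are at most $\alpha(k)$. Indeed, given the $\zeta_i$, a past event and a future event have covariance at most $\alpha(k)$ in absolute value, and their conditional probabilities are independent of each other.

Apply the above to $(U_i)$ with the loss $(\theta-x)_+-p\theta$, for which $\theta_0=p$, $a(h)=h$ and $H(y)=y^2/2$. The set of minimizers belonging to $v$ is nonempty and bounded only if $0<p+v<1$, and it then contains the empirical $(p+v)$-quantile of the $U_i$. Let $0<\eta'\leq1$. Outside an event of probability at most $Ck_n/(nh)$, the empirical $(p+v_n+hu)$-quantile of the $U_i$ thus equals $p+hu'$ with $|u'-u|\leq\eta'$, for all $|u|\leq K$. It follows that $\theta_n(v_n+hu)=F^{-1}(p+hu')$. Choose $\eta'$ so small that always $|g(u')-g(u)|\leq\eta/2$. Then \eqref{approx} holds as soon as
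\begin{equation}\label{bias}
\sup_{|u|\leq K+1}\left|\frac{F^{-1}(p+hu)-t_p}{a(h)}-g(u)\right|\leq\frac\eta2,
\end{equation}
which is true for small $h$. The same argument applies to the bootstrap sample.
\end{proof}

In the quantile case, the law of the process has entered the first part only through $k_n$ and \eqref{bias}. The next lemma is deterministic, and it is the place where singularity is used.

\begin{lem}\label{vertex}
Let $g$ be a singular shape, or as in the convex case with $\rho\neq1$. There are $\eta>0$ and $m_*\geq2\sqrt d$ with the following property. Let $m\geq m_*$, $z\in\R^d$, and let $f:\Z^d\rightarrow\R^d$ satisfy
\begin{equation*}
\left|f(j)-g\Big(\frac{j-z}m\Big)\right|\leq\eta\qquad\text{for }|j-z|\leq3m.
\end{equation*}
Put $\kappa_m^f(r)=\corr(f(r+V_m),f(r+2V_m))$, and let $z'$ be a lattice point nearest to $z$. Then $\kappa_m^f(r)<\kappa_m^f(z')$ for all $r\in\Z^d$ with $m/8\leq|r-z|\leq3m/4$.
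\end{lem}

\begin{proof}
Let $V$ be uniform on the unit ball, and set $\kappa(w)=\corr(g(w+V),g(w+2V))$ for $|w|\leq3/4$. Both variances are positive, because $g$ is continuous and is not constant in any neighborhood of $0$. By homogeneity, $\kappa(0)=1$.

We claim that $\kappa(w)<1$ for $w\neq0$. Otherwise equality holds in the Cauchy--Schwarz inequality, so that $g(w+2u)=A+\lambda g(w+u)$ for all $|u|\leq1$, with some $A\in\R^d$ and $\lambda>0$. The function $\phi(s)=\langle w,g(sw)\rangle$ has the form $c_1s_+^\gamma-c_2s_-^\gamma$. It is not linear: for a singular shape this holds by definition, and in the convex case we have $c_1>0$ and $\gamma\neq1$. Taking $u=sw$ and differentiating, we get
\begin{equation*}
2\phi'(1+2s)=\lambda\phi'(1+s)\qquad\text{for }-1<s<0,\ s\neq-\tfrac12.
\end{equation*}
If $c_1\neq0$, the values $s>-\frac12$ force $\lambda=2$ and $\gamma=1$, and then the values $s<-\frac12$ give $c_2=c_1$. If $c_1=0$, the values $s<-\frac12$ give $c_2=0$. In both cases $\phi$ is linear, and this contradiction proves the claim.

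If the lemma were false, there would be a sequence of counterexamples with $\eta\rightarrow0$, $m\rightarrow\infty$ and $(r-z)/m\rightarrow w$, where $1/8\leq|w|\leq3/4$. Since $V_m/m$ converges in law to $V$ and $g$ is continuous, $\kappa_m^f(r)\rightarrow\kappa(w)<1$ and $\kappa_m^f(z')\rightarrow\kappa(0)=1$. This contradicts $\kappa_m^f(r)\geq\kappa_m^f(z')$.
\end{proof}

\begin{lem}\label{zoom}
Let $g$ be as in Lemma \ref{vertex}. For all large $n$ and every power of two $m\in[m_*,m_0]$, outside an event of probability at most $Ck_n/m+Ck_n(\log n)^2/n$,
\begin{equation*}
|\hat v_n-v_n|\leq m/n\qquad\text{and}\qquad|\hat\theta_n-\theta_0|\leq Ca(m/n).
\end{equation*}
\end{lem}

\begin{proof}
Put $z=nv_n$. Lemma \ref{dev}, applied to the coordinates of $\psi$ after rescaling them to $[0,1]$, shows that $P(|z|>m_0/4)\leq Ck_n(\log n)^2/n$. Take $K=3$ and $\eta$ from Lemma \ref{vertex}. For large $n$ we have $m_0/n\leq h_0$. By Lemma \ref{local}, the probability that \eqref{approx} fails for some $h=m'/n$ with $m'\in\{m,2m,4m,\ldots,m_0\}$ is at most $\sum_{m'}Ck_n/m'\leq2Ck_n/m$. We exclude both events.

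Suppose that $|r-z|\leq m'/4$ at the beginning of the step with window $m'\geq m$. This is true for $m'=m_0$. The candidates in this step lie within distance $3m'/4$ of $z$. They include $z'$, because $|z'-z|\leq\sqrt d/2\leq m'/4$. By \eqref{approx}, Lemma \ref{vertex} applies to $f(j)=(\theta_n(j/n)-\theta_0)/a(m'/n)$, and $\kappa_{m'}^f=\kappa_{m'}$. So the new value of $r$ satisfies $|r-z|<m'/8$, which is the hypothesis for the next step.

By induction, $|r-z|<m/8$ after the step with window $m$. Whatever happens in the remaining steps, they move $r$ by at most $m/4+m/8+\ldots\leq m/2$. This proves the first inequality. The second follows from the first and from \eqref{approx} with $h=m/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper} and of the first part of Theorem \ref{general}]
For every $\epsilon>0$ and large $n$, the number $k=\lceil\epsilon n/(\log n)^2\rceil$ satisfies $\alpha(k)\leq k/n$. Hence $k_n(\log n)^2/n\rightarrow0$. Fix $x\geq m_*$, and let $m$ be the power of two in $[xk_n,2xk_n)$. Then $m\leq m_0$ for large $n$, and the exceptional probability in Lemma \ref{zoom} is at most $C/x+o(1)$. By regular variation, $a(m/n)\leq2(2x)^\gamma a(k_n/n)$ for large $n$. As $x$ is arbitrary,
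\begin{equation}\label{rate}
\hat v_n-v_n=O_P(k_n/n),\qquad\hat\theta_n-\theta_0=O_P(a(k_n/n)).
\end{equation}
In the quantile case, we also have $|\hat r_n-nF_n(t_p)|\leq n|\hat v_n-v_n|+1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
A nonincreasing summable sequence is $o(1/k)$. So $k_n=o(\sqrt n)$, and $a(k_n/n)=o(a(n^{-1/2}))$ by regular variation. For the second part, let $N=nF_n(t_p)$. With probability tending to $1$ we have $|\hat r_n-N|<d_n$ and $X_{(N)}\leq t_p<X_{(N+1)}$, which gives the coverage. The bound for the length follows from \eqref{approx} with $h=d_n/n$ and $K=3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
Take $\eta$ from Lemma \ref{vertex}, and let $4^\gamma\delta\leq\eta/2$. Then \eqref{bias} holds with $K=3$ for all $h\leq u_0/4$ and all $P\in\mathcal P_\delta$. So Lemma \ref{zoom} holds uniformly over $\mathcal P_\delta$. Since $k_n\leq\bar k_n$, the upper bound follows by choosing $m\in[x\bar k_n,2x\bar k_n)$.

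For the lower bound, we construct a process that visits a small neighborhood of the quantile only in long runs. Let $k=\bar k_n$, let $\xi_i$ be i.i.d.\ Bernoulli variables with mean $1/(4n)$, and put $B_i=\max(\xi_{i-k+1},\ldots,\xi_i)$. Define $h$ by $2h=P(B_1=1)$, so that $h\sim k/(8n)\rightarrow0$. Using further independent randomization at each time $i$, draw $U_i$ uniformly from $I=[p-h,p+h]$ if $B_i=1$, and uniformly from $(0,1)\setminus I$ if $B_i=0$. Then $(U_i)$ is stationary with uniform marginals.

Its mixing coefficient at a lag $j\geq k$ is zero. Let $1\leq j<k$. If all $\xi_i$ with $i\leq0$ are replaced by $0$ in the construction of $(U_i)_{i\geq j}$, this sequence becomes independent of $(U_i)_{i\leq0}$. The replacement changes it with probability at most $(k-1)/(4n)$, so this number bounds the mixing coefficient at lag $j$. By the minimality of $\bar k_n$,
\begin{equation*}
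\frac{k-1}{4n}\leq\bar\alpha(k-1)\leq\bar\alpha(j).
\end{equation*}

Let $\chi(s)=\min(1,2(1-|s|)_+)$ and define
\begin{equation*}
Q_0(p+u)=g(u),\qquad Q_1(p+u)=g(u)+\epsilon h^\gamma\chi(u/h).
\end{equation*}
On $h/2\leq|u|\leq h$, the derivative of $g$ is at least a constant times $h^{\gamma-1}$. So for a small $\epsilon>0$ not depending on $n$, both functions are continuous and strictly increasing. The difference $Q_1(p+u)-Q_1(p)-g(u)$ vanishes for $|u|\leq h/2$, and its absolute value is at most $\epsilon2^\gamma|u|^\gamma$ elsewhere. If $\epsilon2^\gamma\leq\delta$, the laws of $(Q_0(U_i))$ and $(Q_1(U_i))$ therefore belong to $\mathcal P_\delta$.

Their $p$-quantiles differ by $\epsilon h^\gamma$. The two samples coincide on the event $B_1=\ldots=B_n=0$, which has probability at least $1-(n+k)/(4n)\geq1/2$. On this event, any estimator misses one of the two quantiles by at least $\epsilon h^\gamma/2$. So under one of the two laws it does so with probability at least $1/4$.
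\end{proof}

For the bootstrap we use two published results. Let $Y_i$ be a bounded function of $X_i$ with sample mean $\bar Y$, and let $\sum_k\alpha(k)<\infty$. Then $\sqrt n(\bar Y-EY_1)$ converges in law to a centered normal variable with variance $\lim_nn\var\bar Y$, by Theorem 1.6 of Ibragimov (1962). If $l\rightarrow\infty$ and $l/n\rightarrow0$, the bootstrap law of $\sqrt{bl}(\bar Y^\star-\bar Y)$ converges weakly in probability to the same limit, by Theorem 2 of Radulovi\'c (1996). This remains true if the limit variance is zero, because the expected bootstrap variance is at most $4\max_{j\leq l}\var(Y_1+\ldots+Y_j)/l$, which then tends to $0$.

\begin{proof}[Proof of the first part of Theorem \ref{boot} and the second part of Theorem \ref{general}]
Put
\begin{equation*}
W_n=-\sqrt nv_n,\qquad W_n^\star=\sqrt n(v_n-v_n^\star).
\end{equation*}
By the two results above and the Cram\'er--Wold device, $W_n$ converges in law to a centered normal vector $W$, and the bootstrap law of $W_n^\star$ converges weakly in probability to the law of $W$. Since $k_n=o(\sqrt n)$, both parts of Lemma \ref{local} apply with $h=n^{-1/2}$ and arbitrary $K$ and $\eta$. Hence for every random $v=O_P(n^{-1/2})$,
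\begin{align*}
(\theta_n(v)-\theta_0)/a_n&=g(\sqrt nv+W_n)+o_P(1),\\
(\theta_n^\star(v)-\theta_0)/a_n&=g(\sqrt nv+W_n+W_n^\star)+o_P(1).
\end{align*}
The choice $v=0$ gives the limit law $g(W)$ of $(\theta_n(0)-\theta_0)/a_n$. Now let $\tilde v_n=\hat v_n$ in the convex case and $\tilde v_n=\hat p_n-p$ in the quantile case. By \eqref{rate}, $\sqrt n\tilde v_n+W_n=o_P(1)$. As $g$ is continuous, we obtain $\hat\theta_n-\theta_0=o_P(a_n)$ and
\begin{equation}\label{roots}
\begin{split}
(\theta_n^\star(0)-\theta_n(0))/a_n&=g(W_n+W_n^\star)-g(W_n)+o_P(1),\\
(\theta_n^\star(\tilde v_n)-\theta_n(\tilde v_n))/a_n&=g(W_n^\star)+o_P(1).
\end{split}
\end{equation}
By Markov's inequality, the bootstrap probability that an $o_P(1)$ term exceeds a given bound tends to $0$ in probability. So the second line and the continuous mapping theorem yield the assertions.
\end{proof}

\begin{proof}[Proof of the second part of Theorem \ref{boot} and of Corollary \ref{cor2}]
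For $h=n^{-1/4}$ and $h=n^{-1/3}$ we have $v_n=o_P(h)$ and $k_n=o(nh)$. Lemma \ref{local} therefore gives
\begin{equation*}
D_n(\pm h)=\frac{a(h)}h\left(c_\pm+o_P(1)\right).
\end{equation*}
We distinguish three cases.

If $F$ has a positive derivative at $t_p$, we can take $a(h)=h$, and $c_+=c_->0$. So $\Lambda_n\rightarrow0$ in probability. Since $g$ is linear, $J^\star_{n,p}$ is consistent by the first line of \eqref{roots}. By construction $\|\hat J_n-J^\star_{n,p}\|_\infty\leq\Lambda_n$, so $\hat J_n$ is consistent too.

If $c_+c_-=0$ or $\rho\neq1$, then $\Lambda_n\rightarrow\infty$ in probability. For $c_+c_-=0$, this follows by comparing the two sides at one scale. For $\rho\neq1$, compare the two scales on a side with a positive constant, and use that $\log(a(h)/h)\sim(\gamma-1)\log h$ by regular variation. Thus $\hat J_n=J^\star_{n,\hat p_n}$ with probability tending to $1$.

It remains to consider $\rho=1$ and $\lambda:=|\log(c_+/c_-)|\in(0,\infty)$. Here $\Lambda_n\geq\lambda-o_P(1)$. For all $w$ and $x$,
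\begin{equation*}
\min(c_+x,c_-x)\leq g(w+x)-g(w)\leq\max(c_+x,c_-x).
\end{equation*}
By \eqref{roots}, both $J^\star_{n,p}(a_n\,\cdot)$ and $J^\star_{n,\hat p_n}(a_n\,\cdot)$ lie, up to a uniform error $o_P(1)$, between the continuous distribution functions of $\max(c_+W,c_-W)$ and $\min(c_+W,c_-W)$. With $\Phi$ the standard normal distribution function, these two differ by at most
\begin{equation*}
\sup_{x>0}\left(\Phi(e^\lambda x)-\Phi(x)\right)\leq\lambda\sup_{x>0}x\Phi'(x)<\lambda/4.
\end{equation*}
So again $\hat J_n=J^\star_{n,\hat p_n}$ with probability tending to $1$. This proves the theorem. The corollary follows from the first two cases and Theorem \ref{upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{imposs}]
We place weaker and weaker singularities closer and closer to the quantile. Let $\beta=\min(p,1-p)/4$. Let $\Psi$ be continuous and strictly increasing on $[-1,1]$ with $\Psi(\pm1)=\pm\beta$, and let $x\in(-1,1)$. We denote by $G[\Psi,x]$ the continuous distribution function on $[-2,2]$ that equals $p+\Psi-\Psi(x)$ on $[-1,1]$ and is affine on $[-2,-1]$ and on $[1,2]$. Its $p$-quantile is $x$. We write $\Psi(I)$ for the increment of $\Psi$ over an interval $I$.

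Let $\rho_j=j/(j+1)$ and $f_j(y)=|y|^{\rho_j}\sgn(y)$. We construct nested intervals $I_j=[x_j-r_j,x_j+r_j]$ and functions $\Psi_j$ such that, on $I_j$, $\Psi_j(y)$ is an increasing affine function of $f_j(y-x_j)$. We start with $I_1=[-1,1]$ and $\Psi_1=\beta f_1$.

\emph{The inductive step.} The function $G_j=G[\Psi_j,x_j]$ satisfies \eqref{power} with $\rho=\rho_j<1$. Let $g$ be its shape for $a(h)=h^{1/\rho_j}$. For $c>0$ and large $n$, define $s_n$ by $\Psi_j(s_n)=\Psi_j(x_j)+c/\sqrt n$, and put $G_{j,n}=G[\Psi_j,s_n]$. For $u$ near $0$,
\begin{equation*}
G_j^{-1}(p+u)=x_j+g(u),\qquad G_{j,n}^{-1}(p+u)=x_j+g(u+c/\sqrt n).
\end{equation*}
So the error of the empirical quantile, multiplied by $n^{1/(2\rho_j)}$, converges in law to $g(W)$ under $G_j$ and to $g(W+c)-g(c)$ under $G_{j,n}$, where $W\sim N(0,p(1-p))$. Since $1/\rho_j>1$, the distribution function of the second limit tends to $1/2$ at every point as $c\rightarrow\infty$. Fix $c$ such that the two limits have Kolmogorov distance greater than $2/5$.

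The laws $G_j$ and $G_{j,n}$ differ only in the masses of the two outer intervals, by $c/\sqrt n$. Their $\chi^2$-divergence is $O(1/n)$, so the likelihood ratio of the samples is bounded in $L^2$ under $G_j$. Hence events whose probability tends to $0$ under $G_j$ also have this property under $G_{j,n}$. By assumption, $\tilde J_n$ is consistent under $G_j$. We can therefore choose $n_j\geq j$ such that $|s_{n_j}-x_j|\leq r_j/4$ and
\begin{equation}\label{wrong}
P\left(\|\tilde J_{n_j}-J_{n_j}\|_\infty>\tfrac13\right)\geq\tfrac34\qquad\text{under }G_{j,n_j}.
\end{equation}
Put $x_{j+1}=s_{n_j}$. Choose $r_{j+1}\leq r_j/4$ so small that
\begin{equation*}
\mu_j:=\Psi_j(I_{j+1})\leq\min\left(\frac{\Psi_j(I_j)}j,\frac1{100n_j}\right),
\end{equation*}
and that the continuous function $J_{n_j}$ in \eqref{wrong} increases by at most $1/50$ on intervals of length $r_{j+1}$. Then $I_{j+1}$ lies in the middle half of $I_j$. Let $\Psi_{j+1}=\Psi_j$ outside $I_{j+1}$. On $I_{j+1}$, let $\Psi_{j+1}(y)$ be the affine function of $f_{j+1}(y-x_{j+1})$ that agrees with $\Psi_j$ at the endpoints.

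\emph{Inconsistency for the limit.} The points $x_j$ converge to some $x$, and the $\Psi_j$ converge uniformly to a continuous and strictly increasing $\Psi$, which equals $\Psi_j$ outside $I_{j+1}$. Let $G=G[\Psi,x]$. The total variation distance between $G$ and $G_{j,n_j}$ is at most $2\mu_j$, so for samples of size $n_j$ it is at most $1/50$. The two quantiles differ by at most $r_{j+1}$. Hence the two functions $J_{n_j}$ differ by at most $2/50$. By \eqref{wrong}, we have $P(\|\tilde J_{n_j}-J_{n_j}\|_\infty>1/4)\geq1/2$ under $G$, for every $j$.

\emph{The limit has a linear shape.} For an increasing function $f$, let $\omega(f,I)$ be the maximal distance on $I$ between $f$ and its chord over $I$, divided by $f(I)$. Then $\omega_j:=\sup_I\omega(f_j,I)\rightarrow0$. Indeed, by scaling we may assume that $\max_{y\in I}|y|=1$. For intervals of length at least $1/2$, the claim holds because $f_j(y)\rightarrow y$ uniformly on $[-1,1]$. For shorter ones, it holds because $f_j'\rightarrow1$ uniformly on $1/2\leq|y|\leq1$.

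Let $I=[x-s,x+s]$ with $s$ small, and choose $j$ such that $I\subset I_j$ and $I\not\subset I_{j+1}$. Then $j\rightarrow\infty$ as $s\rightarrow0$. Since $x$ lies in the middle half of $I_{j+1}$, the interval $I$ covers at least half of $I_{j+1}$. Comparing $\Psi_j$ and $\Psi_{j+1}$ with their common chord over $I_{j+1}$, and using $\|\Psi-\Psi_{j+1}\|_\infty\leq\mu_{j+1}\leq\mu_j/(j+1)$, we find
\begin{equation*}
\Psi_j(I)\geq\Big(\frac12-2\omega_j\Big)\mu_j,\qquad\|\Psi-\Psi_j\|_\infty\leq\Big(\omega_j+\omega_{j+1}+\frac1{j+1}\Big)\mu_j.
\end{equation*}
Together with $\omega(\Psi_j,I)\leq\omega_j$, this shows that $\omega(\Psi,I)\rightarrow0$ as $s\rightarrow0$. With $A(s)=\Psi(I)/2$, we obtain
\begin{equation*}
\frac{G(x+sy)-p}{A(s)}\rightarrow y\qquad\text{for }|y|\leq1.
\end{equation*}
This implies $A(sy)/A(s)\rightarrow y$, first for $0<y\leq1$ and then for all $y>0$. So the last display holds for all real $y$. The function $A$ is continuous and strictly increasing, and passing to inverse functions gives \eqref{shape} for $G$ with $a=A^{-1}$ and $g(u)=u$.
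\end{proof}

\end{document}
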